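\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\lap}{\mathrm{Lap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\hat}{\widehat}

\title{Collusion-Resistant Personalized PageRank via\\ Differentially Private Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
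\maketitle

\begin{abstract}
Personalized PageRank (PPR) is normally served to every user of a network, but existing differentially private (DP) algorithms analyze the view of one user at a time. They reach additive error $\tO(1/D^2)$ on graphs of minimum degree $D$, provided that users never compare their outputs. We show that this proviso is necessary: at that accuracy, a coalition can reconstruct private edges.

Our main result is that a small relative error removes this obstacle. We give a polynomial-time algorithm that serves all users, is private against every coalition, and has relative error $\zeta$ and additive error $\tO(1/(\zeta D^2))$. For constant privacy and teleport parameters, we determine the whole trade-off between the two errors up to logarithmic factors. On undirected graphs we need no minimum degree: the additive error of a user is governed by its own degree and those of its neighbors. The main tool is a DP algorithm that multiplies two private nonnegative matrices, with error $\tO(\sqrt c+1)$ on each entry of value $c$. In particular, all common-neighbor counts of any graph can be published with small relative error and polylogarithmic additive error.
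\end{abstract}

\section{Introduction}

The Personalized PageRank (PPR) vector of a node $s$~\cite{haveliwala} is the distribution of the endpoint of a random walk that starts at $s$ and has geometric length. It is a standard tool for ranking, link prediction~\cite{liben} and clustering~\cite{acl}. In a social network, this vector is computed from other people's relationships, so showing it to $s$ is a privacy risk.

Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong~\cite{epasto} initiated the study of PPR under edge-level differential privacy (DP)~\cite{dmns}. Their algorithm is private on all graphs. When the output of $s$ may depend freely on the edges of $s$, it has entrywise error $\tO(1/D^2)$ on graphs of minimum degree $D$. The benchmark is the trivial error $1/D$, since no entry other than that of $s$ itself exceeds $1/D$. Wei, Chien and Li~\cite{wei} improved the empirical accuracy in the same model.

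As Epasto et al.\ point out, their model is weaker than joint differential privacy as defined by Kearns, Pai, Roth and Ullman~\cite{kearns}. It hides an edge from each other user separately, while joint DP hides it from all other users together. The difference matters as soon as an attacker can open several accounts. Composing the single-user guarantee over $n$ users multiplies the error by about $\sqrt n$, which is trivial for $n\ge D^2$. In addition, the accuracy theorem of~\cite{epasto} is lost if the graph has even one node of small degree. This leaves a basic question open: how accurately can PPR be served to \emph{all} users of an \emph{arbitrary} graph?

\subsection{Our results and outline of the paper}

In this overview, the privacy parameter $\eps$ and the teleport probability $\alpha$ are constants, and $\tO$ hides powers of $\log(n/\delta)$. Let $\Pi_{st}$ be the PPR of $t$ from $s$, let $d(\cdot)$ denote degrees, and let
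\[
\sigma_s=\frac{1}{d(s)\cdot\min_{v\sim s}d(v)} .
\]
Our main result (Theorem~\ref{thm:ppr}) is a polynomial-time algorithm that is joint $(\eps,\delta)$-DP in the original sense. On every undirected graph, and for all $s,t$ simultaneously, its error is
\begin{equation}\label{eq:main}
\tO\big(\sqrt{\sigma_s\Pi_{st}}+\sigma_s\big).
\end{equation}
Up to logarithms, this is the error of a non-private Monte Carlo estimate from $1/\sigma_s$ walks. If the minimum degree is $D$, it is at most $\zeta\Pi_{st}+\tO(1/(\zeta D^2))$ for every $\zeta\in(0,1]$. Thus the single-user accuracy of~\cite{epasto} survives arbitrary collusion, at the price of a factor $1\pm\zeta$. The latter bound also holds on directed graphs of minimum out-degree $D$ (Theorem~\ref{thm:directed}).

Both terms of~\eqref{eq:main} are necessary (Appendix~\ref{app:tight}). In particular, for minimum degree $D$ and any sufficiently small relative error $\zeta\ge0$, the optimal additive error under joint DP is
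\[
\widetilde\Theta\big(\min\{1/\zeta,\sqrt D\}/D^2\big).
\]
The optimal purely additive error is therefore $\widetilde\Theta(D^{-3/2})$.

The main ingredient is an algorithm for a more general problem (Theorem~\ref{thm:product}). Given matrices $X,Y\in[0,1]^{n\times n}$ that are \emph{both} private, it publishes every entry of $XY$ with error $\tO(\sqrt{(XY)_{st}}+1)$. No sparsity or rank assumption is made. As a special case, we publish the common-neighbor counts of all pairs of nodes with relative error $\zeta$ and additive error $\tO(1/\zeta)$ (Corollary~\ref{cor:cn}). For comparison, the Gaussian mechanism has error about $\sqrt n$, or $\sqrt\Delta$ under a promise that degrees are at most $\Delta$. Private recommendation from such counts has been studied since Machanavajjhala, Korolova and Das Sarma~\cite{mkd}.

The closest technical precedent is the PREM framework of Ghazi et al.~\cite{prem}. It refines private multiplicative weights~\cite{hr,hlm} to answer public linear queries with relative error, and so solves our problem when one factor is public. Eli\'a\v{s} et al.~\cite{elias} recently extended it to all cuts of a graph, which are again public linear queries. We borrow from PREM the idea of retiring coordinates once they have been charged, and of recursing on the remaining mass. Keeping the state of multiplicative weights secret and revealing only samples is an idea from analyst privacy~\cite{hru}, a model introduced in~\cite{dnv}. The errors in those works, and in work on private joins~\cite{joins}, grow polynomially with the size of the whole database or join. Our contribution is to protect both factors with an error that depends only on the entry being estimated.

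Section~\ref{sec:warm} treats one private factor, Section~\ref{sec:product} treats two, and Section~\ref{sec:ppr} applies the result to PPR.

\section{Preliminaries}

Unless stated otherwise, $G$ is a simple undirected graph on $[n]$, $n\ge2$, with adjacency matrix $A$. We write $v\sim s$ for adjacent nodes. For a vector or matrix $x$, $\|x\|_1$ is the sum of the absolute values of all entries, and $x(S)$ is the sum of the entries indexed by $S$. We assume $\eps\in(0,1]$ and $\delta\in(0,1/2]$. From now on, $\tO$ hides only powers of $\log(n/(\alpha\delta))$. Running times count real arithmetic operations and exact samples from standard distributions.

\subsection{Personalized PageRank}

Let $P$ be the transition matrix of the random walk on $G$, in which isolated nodes stay in place. As in~\cite{epasto}, for $\alpha\in(0,1)$ the PPR vector solves $\p(s)=\alpha e_s+(1-\alpha)\p(s)(I+P)/2$. Put $\beta=2\alpha/(1+\alpha)\in(\alpha,1)$. The matrix $\Pi$ with rows $\p(s)$ is then
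\begin{equation}\label{eq:ppr}
\Pi=\beta\sum_{k\ge0}(1-\beta)^kP^k=\beta I+(1-\beta)P\Pi .
\end{equation}
If all degrees are at least $D$, then all entries of $P^k$, $k\ge1$, and of $\Pi-\beta I$ are at most $1/D$.

\subsection{Differential Privacy}

Two graphs are neighboring if they differ in one edge. Two vectors are neighboring if $\|x-x'\|_1\le1$, and two pairs of matrices are neighboring if $\|X-X'\|_1+\|Y-Y'\|_1\le1$.

\begin{definition}[DP~\cite{dmns,dr} and joint DP~\cite{kearns}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(x)\in S]\le e^\eps\Pr[\mathcal A(x')\in S]+\delta$ for all neighboring $x,x'$ and all events $S$. A graph algorithm with one output per node is joint $(\eps,\delta)$-DP if, whenever two graphs differ in the edge $\{u,v\}$, this inequality holds for the tuple of outputs of \emph{all} nodes other than $u,v$.
\end{definition}

\begin{fact}[See~\cite{dr,billboard}]\label{fac:basic}
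(1) If a function changes by at most $S$ in $\ell_1$ norm between neighboring inputs, then adding independent Laplace noise $\lap(S/\eps)$ to its entries is $(\eps,0)$-DP. (2) The parameters $\eps$ and $\delta$ add under adaptive composition. (3) If the output of each node is a function of its own edges and of one common $(\eps,\delta)$-DP message, then the algorithm is joint $(\eps,\delta)$-DP.
\end{fact}

Fix an integer $\lambda\ge 10\ln n+200$. A quantity is \emph{negligible} if it is at most $(n\lambda)^{O(1)}e^{-\lambda}$. A suitable $\lambda=O(\log(n/\delta))$ makes each negligible quantity below smaller than $\delta/2$.

Our algorithms write a \emph{transcript}, one random step at a time, and we call any function of the transcript \emph{public}. Fix neighboring inputs $x,x'$ and run the algorithm on $x$. The \emph{loss} of a step is the log-likelihood ratio of its outcome under $x$ and $x'$, given the earlier transcript. A collection of steps \emph{costs $\eps$} if, for every such pair, its total loss exceeds $\eps$ with negligible probability. Costs add by a union bound, even if the steps are interleaved. An algorithm of total cost $\eps$ is $(\eps,\delta)$-DP with negligible $\delta$.

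We use the following form of the exponential mechanism~\cite{mt}. Given a parameter $B$ and fewer than $e^\lambda-1$ scored candidates, $\textsc{Select}_B$ adds a candidate \textsc{stop} of score $2\theta$, where
\[
\theta=32\lambda^2B/\eps .
\]
It then returns a candidate of score $u$ with probability proportional to $\exp(\eps u/(16\lambda B))$. With probability at least $1-e^{-\lambda}$, the returned score is within $\theta$ of the maximum. In that case the call is \emph{accurate}: either it returns an original candidate of score at least $\theta$, or it returns \textsc{stop} and all scores are at most $3\theta$.

The next lemma says that only returned candidates are charged. It follows the accounting idea of~\cite{glmrt,kms,cl}, and we prove it in Appendix~\ref{app:select}.

\begin{lemma}[Repeated selection]\label{lem:select}
Consider adaptive calls to $\textsc{Select}_B$ with public candidate sets. Let $\Delta$ denote the difference between the scores of a candidate under $x$ and $x'$, for the same transcript. Suppose that, for all neighboring $x,x'$ and except with negligible probability, $|\Delta|\le B$ for all candidates, and the sum of $\Delta^2$ over the returned candidates is at most $B^2$. Then all calls together cost $\eps$.
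\end{lemma}

\section{Warm-Up: Products with One Public Factor}\label{sec:warm}

If one factor is public, each entry of the product is a linear query $\langle q,x\rangle$, with public $q\in[0,1]^N$ and private $x\in[0,1]^N$, where $N\le n^2$. We need the guarantee of PREM~\cite{prem} for adaptively chosen queries, so we give a short variant that also introduces our notation.

For a positive hypothesis vector $h$, write $c=\langle q,x\rangle$ and $\hat c=\langle q,h\rangle$. For a sign $\chi\in\{+1,-1\}$, define a score and a potential:
\[
u^\chi_\zeta(c,\hat c)=\chi(c-\hat c)-\zeta(c+\hat c),\qquad
\Phi=\sum_e\Big(x_e\ln\frac{x_e}{h_e}-x_e+h_e\Big)\ge0 .
\]

\begin{observation}\label{obs:mw}
Let $0<\eta\le\zeta\le1/2$.
(1) If both scores are at most $3\theta$, then $|c-\hat c|\le4\zeta c+6\theta$.
(2) Multiplying each $h_e$ by $e^{\chi\eta q_e}$ decreases $\Phi$ by at least $\eta u^\chi_\zeta(c,\hat c)+\eta\zeta(c+\hat c)-\eta^2\hat c$.
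(3) Halving $h$ on a set $S$ with $h(S)\ge2x(S)$ does not increase $\Phi$.
\end{observation}
\begin{proof}
For (1), use $c+\hat c\le2c+|c-\hat c|$. For (2), the inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the change of $\Phi$ by $-\chi\eta(c-\hat c)+\eta^2\hat c$. In (3), the change is $x(S)\ln2-h(S)/2\le0$.
\end{proof}

\begin{algorithm}[h]
\small
\caption{\textsc{LinearOracle}$(x,\zeta)$}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Private $x\in[0,1]^N$, accuracy $\zeta\in(0,1]$, a stream of public queries.
\STATE $\eta\gets\zeta/4$, $L_0\gets4\lambda/\eta^2$, $B\gets3\sqrt{\lambda L_0}$. Each coordinate $e$ has level $1$, load $0$ and $h_e=1/N$.
\FOR{each query $q\in[0,1]^N$}
\LOOP
\STATE For $i\in[\lambda]$, let $c_i,\hat c_i$ be $\langle q,x\rangle,\langle q,h\rangle$ restricted to level $i$.
\STATE Run $\textsc{Select}_B$ on the pairs $(i,\chi)$ with scores $u^\chi_\eta(c_i,\hat c_i)$. On \textsc{stop}, answer $\sum_{i\le\lambda}\hat c_i$ and exit the loop.
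\STATE For each $e$ of level $i$, multiply $h_e$ by $e^{\chi\eta q_e}$ and add $q_e$ to its load. \hfill // An update.
\STATE Move each $e$ of load at least $L_0$ up one level, and reset its load to $0$ and $h_e$ to $1/N$.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here and below, each loop is cut off at the polynomial number of steps that the analysis shows to suffice when all selections are accurate. Cut-offs are public and do not affect privacy.

\begin{lemma}\label{lem:oracle}
Let $K_1=5000\lambda^4/\eps$. Algorithm~\ref{alg:oracle} costs $\eps$ and runs in polynomial time. Except with probability $O(k+\lambda^2N)e^{-\lambda}$, it answers each of $k$ adaptive queries $q$ with error at most $\zeta\langle q,x\rangle+K_1/\zeta$.
\end{lemma}
\begin{proof}
The levels, the loads and $h$ are public. A candidate of level $i$ has $|\Delta|\le2\sum_{e\text{ of level }i}q_e|x_e-x'_e|\le2$. Each coordinate collects load at most $\lambda(L_0+1)$ over all levels. Hence the returned candidates have $\sum\Delta^2\le4\lambda(L_0+1)\le B^2$, and Lemma~\ref{lem:select} applies.

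Suppose all selections are accurate. Let $m_i$ be the $x$-mass of the coordinates that ever reach level $i$. Consider $\Phi$ on these coordinates, taking $h_e=1/N$ before $e$ enters level $i$ and freezing $h_e$ when it leaves. It starts at most at $\lambda m_i+1$. By Observation~\ref{obs:mw}(2), each update of level $i$ decreases it by at least $\eta\theta+\eta^2c_i$. Since $\eta\theta\ge1$, each level has at most $\lambda N+1$ updates, which gives the running time and the failure probability.

The values $c_i$ of these updates sum to at least $L_0m_{i+1}$. Thus $m_{i+1}\le(m_i+1)/4$, and $m_{\lambda+1}\le1$. By Observation~\ref{obs:mw}(1), each answer has error at most $4\eta\langle q,x\rangle+6\lambda\theta+1$, where $\theta=768\lambda^3/(\zeta\eps)$.
\end{proof}

\section{Products with Two Private Factors}\label{sec:product}

Let $X,Y\in[0,1]^{n\times n}$ both be private. A triple $(s,v,t)$ stands for the term $X_{sv}Y_{vt}$. It has a \emph{left position} $(s,v)$ and a \emph{right position} $(v,t)$; left and right positions are distinct objects. The \emph{mass} of a set of positions is the sum of the corresponding entries of $X$ and $Y$. For a set $\cT$ of triples, define
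\[
[XY]_\cT(s,t)=\sum_{v:(s,v,t)\in\cT}X_{sv}Y_{vt}.
\]

The plan is to replace $X$ by a public matrix $Z$ with $ZY\approx XY$, and then apply Lemma~\ref{lem:oracle}. We learn a hypothesis $h$ for $X$ by multiplicative weights, using the columns of $Y$ as queries. This raises three difficulties.

First, one position may take part in too many updates. We close such a position and defer its remaining triples. Closed positions can lie in either factor, but their mass is a fraction of the mass of the factor being learned, however large the other factor is. We can therefore recurse, learning whichever factor contains the closed position.

Second, $h$ depends on $Y$. We keep it secret, and reveal only a constant-factor approximation $\hat h$ and one final Poisson sample $Z$.

Third, an entry $Y_{vt}$ leaves a trace in $h_{sv}$ for every $s$ such that $(s,v,t)$ was used in an update. If many of these weights grow later, the trace becomes visible, and closing $(v,t)$ does not erase it. But in this situation $h$ must greatly overestimate $X$ on these weights, so we can halve them without losing progress.

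Algorithm~\ref{alg:sub} implements one level of the recursion. It maintains disjoint public sets $\cU^+,\cU^-$ of \emph{used} triples, with union $\cU$, and a public matrix $g$. At all times, the hypothesis is
\begin{equation}\label{eq:h}
h_{sv}=g_{sv}\exp\Big(\frac{a^+_{sv}-a^-_{sv}}{M}\Big),\qquad
a^\pm_{sv}=\sum_{t:(s,v,t)\in\cU^\pm}Y_{vt}.
\end{equation}
Let $S_{vt}=\{(s,v):(s,v,t)\in\cU\}$ be the set of weights influenced by $Y_{vt}$. Each position has a \emph{load}, which is zero at the start of each round. Using a triple $(s,v,t)$ adds $Y_{vt}$ to the load of its left position, and $X_{sv}+\hat h_{sv}$ to the load of its right position. Up to a public summand, each load and each $a^\pm_{sv}$ is a public linear query on $X$ or on $Y$.

\begin{algorithm}[h]
\small
\caption{\textsc{Substitute}$(X,Y,\cT,\zeta)$}\label{alg:sub}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Private $X,Y\in[0,1]^{n\times n}$, a public set $\cT$ of triples, accuracy $\zeta\in[1/n,1/2]$.
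\STATE \textbf{Output:} An estimate of $[XY]_{\cU\cup\cL}$, the deferred triples $\cT\setminus(\cU\cup\cL)$, and the closed positions.
\STATE $T\gets\lceil416\lambda/\zeta\rceil$, $M\gets TK_1^2$, $L\gets MT$, $B\gets128\sqrt L$, $\cU^\pm\gets\emptyset$, and $g_{sv}\gets e^{-2\lambda}$ for all $s,v$.
\STATE Start \textsc{LinearOracle} on $X$ and on $Y$, with accuracy $\sqrt{K_1/L}$. Draw a public uniform $R\in[T]$.
\FOR{round $i:=1\to R$}
\STATE Obtain estimates $\hat a^\pm$ of $a^\pm$ from the oracle. Set $\hat h_{sv}\gets g_{sv}\exp((\hat a^+_{sv}-\hat a^-_{sv})/M)$.
\STATE While a singleton $S$ has $\hat h(S)>4$, or a set $S=S_{vt}$ has $\hat h(S)>8L$, halve $g$ and $\hat h$ on $S$.\label{ln:halve}
\STATE Open all positions.
\LOOP
\STATE $\cL\gets$ the triples of $\cT\setminus\cU$ whose two positions are open.
\STATE Run $\textsc{Select}_B$ on all $(s,t,\chi)$ such that $\cL$ contains some $(s,v,t)$, with scores $u^\chi_\zeta\big([XY]_\cL(s,t),[hY]_\cL(s,t)\big)$. On \textsc{stop}, end the round.\label{ln:select}
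\STATE For the returned $(s,t,\chi)$, add all triples $(s,v,t)\in\cL$ to $\cU^\chi$. \hfill // An update; $h$ changes by~\eqref{eq:h}.
\STATE Estimate all loads with the oracles. Close each position whose estimate is at least $M$.
\ENDLOOP
\ENDFOR
\STATE Publish independent samples $Z_{sv}\sim\mathrm{Poisson}(h_{sv})$.
\STATE Publish $F_1\gets[XY]_\cU$ plus independent centered Gaussian noise of standard deviation $\lambda B/\eps$.
\STATE Estimate $[ZY]_\cL$ by $F_2$: query a new \textsc{LinearOracle}$(Y,\zeta)$ with coefficients $\min(1,Z_{sv}/(2\lambda))$, and multiply the answers by $2\lambda$.
\STATE Output $F_1+F_2$, the deferred triples, and the positions closed in round $R$.
\end{algorithmic}
\end{algorithm}

Every deferred triple has a closed position. A pair $(s,t)$ is returned at most once per round, so the algorithm makes $(n\lambda)^{O(1)}$ selections and queries. Call an execution \emph{good} if all selections are accurate and all oracle answers obey Lemma~\ref{lem:oracle}. This fails with negligible probability.

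\begin{observation}\label{obs:inv}
In a good execution, the following hold in every round after line~\ref{ln:halve}.
(1) Every load is at most $2M$, and every closed position has load at least $M/2$.
(2) $\hat h/13\le h\le13\hat h$, $\hat h\le4$ and $h\le52$, entrywise.
(3) $\hat h(S_{vt})\le10L$ for all $v,t$.
Moreover, $\hat h/2\le h\le2\hat h$ during line~\ref{ln:halve}.
\end{observation}
\begin{proof}
We use induction on time. As long as (1) holds, the loads of a position sum to at most $2L$ over all rounds, so every queried value is at most $2L$. The oracle error is then at most $3\sqrt{K_1L}\le M/4$. Hence an open position has load at most $5M/4$, and a closed one has load at least $3M/4$. An update uses at most one triple at each position, and so adds at most $5$ to its load. This maintains (1).

At the start of a round, $|\ln(h_{sv}/\hat h_{sv})|\le1/2$, and halving preserves this ratio. During the round, $\ln h_{sv}$ moves by at most $2$, by (1). As $e^{5/2}<13$, this gives (2). Finally, $\hat h(S_{vt})\le8L$ right after line~\ref{ln:halve}, and it then grows by at most the load of $(v,t)$.
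\end{proof}

\begin{lemma}[Progress of \textsc{Substitute}]\label{lem:progress}
The expected mass of the closed positions in the output is at most $\|X\|_1/4$ plus a negligible term.
\end{lemma}
\begin{proof}
Imagine running all $T$ rounds, and let $\mu_i$ be the closed mass at the end of round $i$. Assume that the execution is good. The potential $\Phi$ of $X$ and $h$ starts at $\Phi_0\le2\lambda\|X\|_1+n^2e^{-2\lambda}$.

Halving does not increase $\Phi$, by Observation~\ref{obs:mw}(3). Indeed, in the first case of line~\ref{ln:halve} we have $h(S)>2\ge2X(S)$. In the second case we have $h(S)>4L\ge2X(S)$, because $X(S_{vt})$ is at most the total load of $(v,t)$ over all rounds.

An update is a step of Observation~\ref{obs:mw}(2) with $\eta=1/M\le\zeta/2$, $c=[XY]_\cL(s,t)$, $\hat c=[hY]_\cL(s,t)$ and a nonnegative score. It decreases $\Phi$ by at least $\zeta(c+\hat c)/(2M)$. It also increases the sum over all positions of mass times load by $2c+[\hat hY]_\cL(s,t)\le13(c+\hat c)$. Therefore
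\[
\frac M2\sum_{i=1}^T\mu_i\le13\sum_{\text{updates}}(c+\hat c)\le\frac{26M\Phi_0}{\zeta}.
\]
The average of the $\mu_i$ is thus at most $52\Phi_0/(\zeta T)\le\Phi_0/(8\lambda)$. Executions that are not good contribute negligibly, since $\mu_i\le2n^2$ always.
\end{proof}

We now bound the effect of a change in the input on the entire sequence of updates, including its indirect effect through $h$.

\begin{theorem}[Sensitivity of \textsc{Substitute}]\label{thm:sens}
Fix the transcript of a good execution on $(X,Y)$, and a neighboring input $(X',Y')$. Let primes denote quantities computed from $(X',Y')$ and the same transcript. Then:
\begin{enumerate}
\item In line~\ref{ln:select}, all score differences satisfy $|\Delta|\le B$, and $\sum\Delta^2\le B^2$ over the returned candidates.
\item At the end, $\sum_{s,t}\big([XY]_\cU(s,t)-[X'Y']_\cU(s,t)\big)^2\le3L$.
\item At the end, $|\ln(h_{sv}/h'_{sv})|\le1/M$ for all $s,v$, and $\sum_{s,v}h_{sv}\ln^2(h_{sv}/h'_{sv})\le130/K_1^2$.
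\end{enumerate}
\end{theorem}
\begin{proof}
Let $\xi=|X-X'|$ and $\psi=|Y-Y'|$ entrywise, so $\|\xi\|_1+\|\psi\|_1\le1$. The objects $g,\hat h,\cU^\pm,\cL$ are public, and so are the same for both inputs. Put
\[
r_{sv}=\sum_{t:(s,v,t)\in\cU}\psi_{vt},
\]
which is nondecreasing in time. For each $s$ we have $\sum_vr_{sv}\le1$. By~\eqref{eq:h}, $|\ln(h_{sv}/h'_{sv})|\le r_{sv}/M$, and hence $|h_{sv}-h'_{sv}|\le2r_{sv}h_{sv}/M$. Observation~\ref{obs:inv}(3) gives the key inequality
\begin{equation}\label{eq:key}
\sum_{s,v}r_{sv}\hat h_{sv}=\sum_{v,t}\psi_{vt}\,\hat h(S_{vt})\le10L .
\end{equation}
Item 3 follows, since $\sum h_{sv}r_{sv}^2/M^2\le130L/M^2=130/K_1^2$.

The score is $2$-Lipschitz in each argument. A candidate $(s,t,\chi)$ therefore has $|\Delta|\le2(I_1+I_2+I_3)$, where, summing over $v$ with $(s,v,t)\in\cL$,
\[
I_1=\sum_v(\xi_{sv}Y'_{vt}+X_{sv}\psi_{vt}),\qquad
I_2=\sum_vh_{sv}\psi_{vt},\qquad
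I_3=\frac2M\sum_vr_{sv}h_{sv}Y'_{vt}.
\]
We have $I_1\le1$, $I_2\le52$ and $I_3\le104/M\le1$. In particular, $|\Delta|\le B$.

Next we sum over the returned candidates, whose triples are exactly the used ones. The loads of a position total at most $2L$, and replacing $Y$ by $Y'$ raises this total for a left position by at most $1$. Thus
\[
\sum I_1\le\|\xi\|_1(2L+1)+\|\psi\|_1\cdot2L\le3L,\qquad
\sum I_2\le13\|\psi\|_1\cdot2L\le26L .
\]
For $I_3$, consider one round, and bound $r$ by its value at the end of that round. The triples used at $(s,v)$ in this round have $\sum_tY'_{vt}\le2M+1$. By~\eqref{eq:key}, the round contributes at most
\[
\frac{26}{M}\sum_{s,v}r_{sv}\hat h_{sv}(2M+1)\le780L
\]
to $\sum I_3$. Over all rounds, $\sum I_3^2\le(104/M)\cdot780LT\le L$, as $M/T=K_1^2$. Altogether,
\[
\sum\Delta^2\le12\sum(I_1^2+I_2^2+I_3^2)\le12(3+52\cdot26+1)L\le B^2,
\]
which proves item 1.

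Finally, entry $(s,t)$ of $[XY]_\cU$ changes by at most $\sum_{v:(s,v,t)\in\cU}(\xi_{sv}Y'_{vt}+X_{sv}\psi_{vt})\le1$. These bounds add up to $\sum I_1\le3L$, which proves item 2.
\end{proof}

\begin{lemma}\label{lem:sub}
\textsc{Substitute} costs $6\eps$ and runs in polynomial time. Except with negligible probability, it estimates every entry $c$ of $[XY]_{\cU\cup\cL}$ with error $O(\zeta c+\lambda^7/(\zeta\eps^2))$.
\end{lemma}
\begin{proof}
The three oracles cost $\eps$ each. The calls in line~\ref{ln:select} cost $\eps$, by Lemma~\ref{lem:select} and Theorem~\ref{thm:sens}(1). For the two remaining steps, condition on a good execution of the $R$ rounds.

By Theorem~\ref{thm:sens}(2), the loss of the Gaussian step has distribution $\mathcal N(\rho^2/2,\rho^2)$ with $\rho\le\eps\sqrt{3L}/(\lambda B)\le\eps/(64\lambda)$. It exceeds $\eps$ with probability at most $e^{-\lambda}$.

For the Poisson step, let $y_{sv}=\ln(h_{sv}/h'_{sv})$ and $\omega=2\lambda/\eps$. The loss is $\ell=\sum_{s,v}\big(Z_{sv}y_{sv}-h_{sv}(1-e^{-y_{sv}})\big)$. By Theorem~\ref{thm:sens}(3), $\omega|y_{sv}|\le1$ and
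\[
\ln\E e^{\omega\ell}=\sum_{s,v}h_{sv}\big(e^{\omega y_{sv}}-1-\omega(1-e^{-y_{sv}})\big)\le2\omega^2\sum_{s,v}h_{sv}y_{sv}^2\le1 .
\]
Hence $\Pr[\ell>\eps]\le e^{1-2\lambda}$.

For accuracy, note that here $\theta=32\lambda^2B/\eps=\Theta(\lambda^7/(\zeta\eps^2))$. Each of the following holds for all $s,t$, except with negligible probability.
\begin{itemize}
\item The Gaussian noise is at most $\theta$ in absolute value.
\item The last selection returned \textsc{stop}, so $\big|[hY]_\cL-[XY]_\cL\big|\le4\zeta[XY]_\cL+6\theta$.
\item The entry $[ZY]_\cL(s,t)$ is a sum of independent Poisson variables with coefficients in $[0,1]$, and has mean $\hat c=[hY]_\cL(s,t)$. Its centered moment generating function at $\pm\zeta$ is at most $e^{\zeta^2\hat c}$, so it is within $\zeta\hat c+\lambda/\zeta$ of $\hat c$.
\item Since $h\le52$, all $Z_{sv}\le2\lambda$. So $F_2$ is within $\zeta[ZY]_\cL+2\lambda K_1/\zeta$ of $[ZY]_\cL$.
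\end{itemize}
Adding these bounds gives the stated error. For the running time, it remains to consider line~\ref{ln:halve}. It starts with $\|\hat h\|_1\le104n^2$, and each halving removes at least $2$ from this sum.
\end{proof}

Algorithm~\ref{alg:product} performs the recursion. Its invariant is that every remaining triple has its left position in $C_X$ or its right position in $C_Y$. We write $X|_C$ for $X$ with the entries outside $C$ set to zero.

\begin{algorithm}[h]
\small
\caption{\textsc{DPProduct}$(X,Y,\zeta)$}\label{alg:product}
\begin{algorithmic}[1]
\STATE $\cT\gets[n]^3$, $C_X\gets[n]^2$, $C_Y\gets\emptyset$.
\FOR{phase $j:=1\to\lambda$}
\STATE Let $\cT_X$ be the triples of $\cT$ with left position in $C_X$, and let $\cT_Y\gets\cT\setminus\cT_X$.
\STATE Run \textsc{Substitute}$(X|_{C_X},Y,\cT_X,\zeta)$. Ignore its closed positions of $X$ outside $C_X$.
\STATE Run \textsc{Substitute} on $(Y|_{C_Y})^\top$, $X^\top$ and the reversed triples of $\cT_Y$, and transpose its output. Ignore its closed positions of $Y$ outside $C_Y$.
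\STATE Let $\cT$ be the triples deferred by the two calls. Let $C_X,C_Y$ be their closed positions in $X$ and in $Y$.
\ENDFOR
\STATE Output the sum of the $2\lambda$ estimates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[DP matrix multiplication]\label{thm:product}
There is an $(\eps,\delta)$-DP algorithm that takes $X,Y\in[0,1]^{n\times n}$, runs in time $\mathrm{poly}(n,\log(1/\delta))$, and outputs a matrix $F$ such that, with probability at least $1-\delta$, for all $s,t$,
\[
|F_{st}-(XY)_{st}|\le\sqrt{K_2\,(XY)_{st}}+K_2,\qquad K_2=O\big(\eps^{-2}\log^{12}(n/\delta)\big).
\]
\end{theorem}
\begin{proof}
Consider Algorithm~\ref{alg:product}. Restriction to a public set and transposition preserve the neighbor relation, so it costs $12\lambda\eps$. The invariant is maintained, because each deferred triple has a closed position, and the ignored positions belong to no triple of their call.

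Let $m=X(C_X)+Y(C_Y)$. Initially $m\le n^2$. By Lemma~\ref{lem:progress}, the conditional expectation of $m$ after a phase is at most a quarter of its previous value, plus a negligible term. The final expectation is therefore negligible, and by Markov's inequality $m\le1$ except with negligible probability. For fixed $(s,t)$, distinct triples have distinct positions, so the remaining triples contribute at most $m$ to $(XY)_{st}$. Every other triple is covered by exactly one estimate. By Lemma~\ref{lem:sub}, an entry $c=(XY)_{st}$ is estimated with error $O(\zeta c+\lambda^8/(\zeta\eps^2))$.

Now run Algorithm~\ref{alg:product} for each power of two $\zeta\in[1/n,1/2]$, with $\eps/(12\lambda^2)$ in place of $\eps$. The total cost is at most $\eps$. For each entry $c$ we obtain estimates $z_\zeta$ with $|z_\zeta-c|\le C\zeta c+K'/\zeta$, where $C$ is an absolute constant and $K'=\Theta(\lambda^{12}/\eps^2)$. Output the smallest $z\ge0$ with $|z_\zeta-z|\le C\zeta z+K'/\zeta$ for all $\zeta$, or $0$ if there is none. Since $c$ is feasible, $z\le c$, and so $|z-c|\le2C\zeta c+2K'/\zeta$ for all $\zeta$. As $c\le n$, one of these $\zeta$ is within a factor two of $\min(1/2,\sqrt{K'/c})$. This gives error $O(\sqrt{K'c}+K')$.
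\end{proof}

Taking $X=Y=A/4$ gives a guarantee under ordinary edge-level DP.

\begin{corollary}[DP common neighbors]\label{cor:cn}
There is a polynomial-time $(\eps,\delta)$-DP algorithm that, on every graph and with probability at least $1-\delta$, publishes the number $c_{st}$ of common neighbors of every pair $s,t$ with error $\tO(\sqrt{c_{st}}/\eps+1/\eps^2)$.
\end{corollary}

\section{Jointly Differentially Private PPR in General Graphs}\label{sec:ppr}

Although $\Pi$ involves walks of all lengths, equation~\eqref{eq:ppr} expresses it through a product of just two matrices. The second factor has small sensitivity once its rows are weighted by degrees.

\begin{lemma}[Sensitivity of the weighted PPR matrix]\label{lem:pprsens}
For any fixed weights $w_v\in[0,\infty]$, the matrix with entries $\min(w_v,d(v))\,\Pi_{vt}$ changes by at most $4/\beta$ in $\ell_1$ norm between neighboring graphs.
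\end{lemma}
\begin{proof}
The resolvent identity gives $\Pi'-\Pi=\frac{1-\beta}{\beta}\Pi(P'-P)\Pi'$. The matrix $\Pi'$ is stochastic, and $\sum_vd(v)\Pi_{vx}=d(x)$ because the degree vector is stationary. Writing subscripts for rows, we get
\[
\sum_vd(v)\|\Pi'_v-\Pi_v\|_1\le\frac{1-\beta}{\beta}\sum_xd(x)\|P'_x-P_x\|_1\le\frac{4(1-\beta)}{\beta}.
\]
The last step holds because only the two endpoints $x$ of the changed edge contribute, and each has $\|P'_x-P_x\|_1=2/\max(d(x),d'(x))$. The change in the factors $\min(w_v,d(v))$ adds at most $2$.
\end{proof}

Algorithm~\ref{alg:ppr} groups the nodes by noisy degree, so that a user can undo the weights and ignore the groups in which it has no neighbor. Large entries of the weighted matrix are published directly. The other entries go through Theorem~\ref{thm:product}.

\begin{algorithm}[h]
\small
\caption{\textsc{JointDPPPR}$(G,\alpha,\eps,\delta)$}\label{alg:ppr}
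\begin{algorithmic}[1]
\STATE $b\gets16/(\beta\eps)$, $\kappa\gets\lambda b$, $J\gets\lceil\log_2n\rceil+1$. All noise variables below are independent.
\STATE Publish $\hat d(v)=d(v)+\lap(b)$. Put $v$ in $V_j$ for the least $j\ge0$ with $2^j\ge\min(n,\hat d(v)+\kappa)$. Let $w^{(j)}=2^j/(10\kappa)$, and $w_v=w^{(j)}$ for $v\in V_j$.
\STATE Publish $\cH=\{(v,t):d(v)\Pi_{vt}+\lap(b)\ge2\kappa\}$.
\STATE Let $U_{vt}=\min(w_v,d(v))\Pi_{vt}$. Publish $\hat U_{vt}=U_{vt}+\lap(b)$ for $(v,t)\in\cH$.
\STATE Let $Y_{vt}=\frac\beta8\min(U_{vt},1)\one[(v,t)\notin\cH]$ and $X^{(j)}_{sv}=\frac14A_{sv}\one[v\in V_j]$.
\STATE For $0\le j<J$, publish an estimate $F^{(j)}$ of $X^{(j)}Y$ using Theorem~\ref{thm:product} with parameters $(\frac{\eps}{4J},\frac{\delta}{2J})$.
\STATE An isolated user $s$ outputs $e_s$. Any other user $s$ outputs, summing over the $j$ such that $V_j$ contains a neighbor of $s$,
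\[
\hat\Pi_{st}=\beta\one[s=t]+\sum_j\frac{1-\beta}{d(s)w^{(j)}}\Big(\frac{32}{\beta}F^{(j)}_{st}+\sum_{v\in V_j:\,v\sim s,\ (v,t)\in\cH}\hat U_{vt}\Big).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Joint DP PPR for all users]\label{thm:ppr}
Algorithm~\ref{alg:ppr} is joint $(\eps,\delta)$-DP and runs in polynomial time. On every graph, with probability at least $1-\delta$, for every non-isolated $s$ and every $t$,
\[
|\hat\Pi_{st}-\Pi_{st}|\le\sqrt{K\sigma_s\,(\Pi-\beta I)_{st}}+K\sigma_s,\qquad K=\tO\big((\alpha\eps)^{-3}\big).
\]
\end{theorem}
\begin{proof}
The degree vector has sensitivity $2$. Together with Lemma~\ref{lem:pprsens}, this shows that each of the three Laplace releases is $(\eps/4,0)$-DP. For any fixed groups and any fixed $\cH$, one edge changes each of $X^{(j)}$ and $Y$ by at most $1/2$ in $\ell_1$ norm. So the published message is $(\eps,\delta)$-DP by composition. The last line uses only this message and the edges of $s$, and Fact~\ref{fac:basic}(3) gives joint DP.

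For accuracy, assume that all $J$ products are accurate, which fails with probability at most $\delta/2$. Assume also that the noise in $\hat d$ and in $\cH$ is at most $\kappa$ in absolute value, which fails with negligible probability. Then each non-isolated $v$ satisfies
\[
\frac{d(v)}{10\kappa}\le w_v\le\frac{2d(v)+4\kappa}{10\kappa}\le d(v),
\]
and so $U_{vt}=w_v\Pi_{vt}$. If $(v,t)\notin\cH$, then $d(v)\Pi_{vt}\le3\kappa$, and hence $U_{vt}\le1$. If $(v,t)\in\cH$, then $d(v)\Pi_{vt}\ge\kappa$, and hence $U_{vt}\ge1/10$.

Fix $s,t$. Put $c_j=\sum_{v\in V_j:\,v\sim s}U_{vt}$ and $f_j=(1-\beta)/(d(s)w^{(j)})$. By~\eqref{eq:ppr},
\[
(\Pi-\beta I)_{st}=\sum_jf_jc_j .
\]
The terms of $c_j$ outside $\cH$ sum to exactly $\frac{32}\beta(X^{(j)}Y)_{st}$. There are at most $10c_j$ terms inside $\cH$. Their noise is independent, so by Bernstein's inequality its sum is $O(b(\sqrt{\lambda c_j}+\lambda))$ except with negligible probability. The bracket in the last line of the algorithm therefore estimates $c_j$ with error $\sqrt{K'c_j}+K'$, where $K'=\tO((\alpha\eps)^{-2})$.

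If $V_j$ contains a neighbor $v$ of $s$, then $f_j\le10\kappa/(d(s)d(v))\le10\kappa\sigma_s$. The total error is at most the sum of $\sqrt{K'f_j\cdot f_jc_j}+K'f_j$ over these $j$. The theorem follows with $K=10\kappa K'J^2$.
\end{proof}

\begin{remark}
If the minimum degree is at least $D$, then $\sigma_s\le1/D^2$ and $(\Pi-\beta I)_{st}\le1/D$. The same output then has error at most $\zeta\Pi_{st}+2K/(\zeta D^2)$ for every $\zeta\in(0,1]$, and also at most $2K/D^{3/2}$. Appendix~\ref{app:tight} shows that the dependence on $\zeta$ and $D$ is optimal.
\end{remark}

Lemma~\ref{lem:pprsens} uses that the graph is undirected. For directed graphs, we apply Theorem~\ref{thm:product} to the last two steps of the walk instead. In this setting, neighboring graphs differ in one arc, each user knows its outgoing arcs, and privacy holds against all users except the tail of the changed arc. The proof is in Appendix~\ref{app:directed}.

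\begin{theorem}[Directed graphs]\label{thm:directed}
For every $D\in[n]$ and $\zeta\in(0,1]$, there is an algorithm with running time $\mathrm{poly}(n,1/\alpha,\log(1/\delta))$ that is joint $(\eps,\delta)$-DP on all directed graphs. If all out-degrees are at least $D$, then with probability at least $1-\delta$, for all $s,t$,
\[
|\hat\Pi_{st}-\Pi_{st}|\le\zeta\Pi_{st}+\tO\Big(\frac{1}{\zeta\alpha^2\eps^2D^2}\Big).
\]
\end{theorem}

\section{Conclusion}

PPR can be served to all users of a graph, privately against every coalition, with nearly the additive error that is unavoidable for a single user. A small relative error is both necessary and sufficient for this. The underlying multiplication theorem applies to any score that is a product of two bounded nonnegative matrices of small $\ell_1$ sensitivity.

\paragraph{Societal impact and limitations}
The results are theoretical. The logarithmic factors and the running time are too large for direct deployment, and we have not determined the optimal dependence on $\eps$ and $\alpha$. We assume a trusted curator, and we use approximate DP, whereas the single-user guarantee of~\cite{epasto} is pure. The unit of protection is one relationship, not all the data of a person.

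\appendix

\section{Tightness of the Error Bound for PPR}\label{app:tight}

In this section, $\eps\le1$ and $\delta\le0.1$. We first show that the term $\sigma_s$ is necessary for each source, even without collusion.

\begin{lemma}
Let $s$ be a non-isolated node of any graph $G$, let $v$ be its neighbor of least degree, and let $t$ lie outside its component. Let $G'=G+\{v,t\}$. Suppose that the output of $s$ is $(\eps,\delta)$-DP with respect to edges not incident to $s$. If it estimates $\Pi_{st}$ with error $\Pi_{st}/2+\gamma$ with probability at least $0.9$ on each of $G$ and $G'$, then $\gamma\ge\beta(1-\beta)^2\sigma_s/8$.
\end{lemma}
\begin{proof}
We have $\Pi_{st}=0$, while the walk $s,v,t$ gives $\Pi'_{st}\ge\beta(1-\beta)^2\sigma_s/2$. If $\gamma<\Pi'_{st}/4$, the acceptable outputs for the two graphs are disjoint. Privacy would then give $0.9\le0.1e+0.1$, which is false.
\end{proof}

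The square-root term is the price of collusion. We prove this by embedding the Hadamard version~\cite{dy} of the reconstruction attack of Dinur and Nissim~\cite{dn} in a graph.

\begin{theorem}\label{thm:lower}
Let $k$ be a power of two with $1\le k\le\beta^2D/8$. For every joint $(\eps,\delta)$-DP algorithm, there is a graph with $O(D)$ nodes and minimum degree at least $D$ on which the following holds with probability more than $0.1$. Some entry with $\Pi_{st}\le k/(\beta D^2)$ is estimated with error more than
\[
\gamma_k=\frac{\beta(1-\beta)^2}{160}\cdot\frac{\sqrt k}{D^2}.
\]
\end{theorem}
\begin{proof}
Let $H$ be a $k\times k$ Hadamard matrix. For $z\in\{0,1\}^k$, build $G_z$ from two disjoint cliques $Q,Q'$ of size $D+1$, nodes $v_1,\dots,v_k$, and sources $s_j^+,s_j^-$ for $j\in[k]$. Fix $t\in Q'$. Join every $v_i$ and every source to all of $Q$. Join $v_i$ to $s_j^+$ if $H_{ji}=1$, and to $s_j^-$ otherwise. Finally, join $v_i$ to $t$ if $z_i=1$. All degrees are at least $D$. The sources and the $v_i$ have degree at most $2D$, and the edges of the sources do not depend on $z$.

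Let $f(u)=\Pi_{ut}$. Then $\beta\le f(t)\le1$. By~\eqref{eq:ppr}, for $u\ne t$, $f(u)$ is $1-\beta$ times the average of $f$ over the neighbors of $u$. Let $\mu$ be the maximum of $f$ over $Q$ and the sources. Then $f(v_i)\le(1-\beta)(\mu+z_i/D)$, and hence $\mu\le(1-\beta)(\mu+k/D^2)$. It follows that
\[
\mu\le\frac{k}{\beta D^2}\le\frac{\beta}{8D}.
\]
Put $\nu=\beta(1-\beta)/(8D)$. We conclude that $f(v_i)\le\nu$ if $z_i=0$, and $f(v_i)\ge(1-\beta)\beta/(2D)=4\nu$ if $z_i=1$.

The contributions of $Q$ cancel in the identity
\[
d(s_j^+)f(s_j^+)-d(s_j^-)f(s_j^-)=(1-\beta)\sum_iH_{ji}f(v_i).
\]
Suppose each source learns its value of $f$ within $\gamma_k$. Together, the sources then know each sum $\sum_iH_{ji}f(v_i)$ within $4D\gamma_k/(1-\beta)=\nu\sqrt k/5$. Since $\|H^{-1}y\|_2\le\|y\|_\infty$, they know the vector $(f(v_i))_i$ within $\nu\sqrt k/5$ in $\ell_2$ norm. Thresholding at $2\nu$ recovers all but $k/25$ bits of $z$.

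If this happened with probability at least $0.9$ for every $z$, the expected fraction of wrong bits would be at most $0.14$. However, no source is an endpoint of an edge $\{v_i,t\}$, so their joint output is $(\eps,\delta)$-DP in $z$. For uniform $z$, each bit is therefore guessed wrongly with probability at least $(1-\delta)/(1+e^\eps)>0.24$, a contradiction.
\end{proof}

Suppose that an algorithm guarantees error $\zeta\Pi_{st}+\gamma$ on all entries with probability $0.9$. Theorem~\ref{thm:lower} gives $\gamma\ge\gamma_k-\zeta k/(\beta D^2)$. For $\zeta$ small and $D$ large in terms of $\alpha$, take $k$ to be a sufficiently small constant multiple of $\min(\zeta^{-2},D)$. This yields
\[
\gamma=\Omega_\alpha\big(\min\{1/\zeta,\sqrt D\}/D^2\big).
\]
The same graphs satisfy $(A^2)_{s_j^+t}-(A^2)_{s_j^-t}=(Hz)_j$, and these counts are at most $k$. The same decoding rules out error $\sqrt k/20$ on them. So the square-root terms in Theorem~\ref{thm:product} and Corollary~\ref{cor:cn} are also necessary.

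\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
Let $\omega=2\lambda/\eps\ge1$. Condition on the transcript before a call in which all candidates have $|\Delta_j|\le B$. Put $y_j=\eps\Delta_j/(16\lambda B)$, so that $|\omega y_j|=|\Delta_j|/(8B)\le1/8$. Let $\E$ denote expectation over the candidate returned on input $x$. The loss of returning $j$ is
\[
\ell_j=y_j+\ln\E e^{-y}\le y_j-\E y+\E y^2 .
\]
For $|z|\le1/8$ we have $e^{z-3z^2}\le1+(z-3z^2)+(z-3z^2)^2\le1+z-z^2$. Therefore
\[
\E\,e^{\omega\ell-3\omega^2y^2}\le\big(1+\omega\E y-\omega^2\E y^2\big)\,e^{-\omega\E y+\omega\E y^2}\le e^{(\omega-\omega^2)\E y^2}\le1 .
\]
The product of the factors $e^{\omega\ell-3\omega^2y^2}$ over all such calls is thus a nonnegative supermartingale. It exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Otherwise, when the hypotheses of the lemma hold, $\omega\sum\ell\le\lambda+3/64$, and the total loss is at most $\eps$.
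\end{proof}

\section{Proof of Theorem~\ref{thm:directed}}\label{app:directed}

\begin{proof}
Let $d^+$ denote out-degrees, and redefine $P_{uv}=A_{uv}/\max(d^+(u),D)$. This is the walk matrix when all out-degrees are at least $D$. On every directed graph, the matrix $D\cdot P$ has entries in $[0,1]$, and one arc changes it by at most $2$ in $\ell_1$ norm. Put $R=2+\lceil2\ln n/\beta\rceil$ and $\zeta'=\zeta/(2R)$, and take $\lambda=\Theta(\log(n/(\alpha\delta)))$.

We publish estimates $F_k$ of $P^k$ for $2\le k\le R$, each clipped to $[0,1/D]$. Clipping can only reduce the error. To obtain $F_2$, apply Theorem~\ref{thm:product} to $X=Y=D\cdot P/4$ with parameters $(\eps/2,\delta/2)$, and rescale. Given the public matrix $F_k$, each entry of $D^2PF_k/2$ is a linear query on $D\cdot P/2$ with coefficients in $[0,1]$. We answer these queries, for all $k$, with a single \textsc{LinearOracle} of accuracy $\zeta'$ and cost $\eps/2$, and rescale to obtain $F_{k+1}$. The whole message is $(\eps,\delta)$-DP.

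With probability at least $1-\delta$, for some $\gamma=\tO(1/(\zeta'\eps^2D^2))$, we have entrywise
\[
|F_2-P^2|\le\zeta'P^2+\gamma,\qquad
|F_{k+1}-P^{k+1}|\le\zeta'P^{k+1}+(1+\zeta')P\,|F_k-P^k|+\gamma .
\]
The rows of $P$ sum to at most $1$, so induction gives
\[
|F_k-P^k|\le\big((1+\zeta')^k-1\big)P^k+k(1+\zeta')^k\gamma\le\zeta P^k+2R\gamma .
\]
User $s$ outputs row $s$ of $\beta I+\beta(1-\beta)P+\beta\sum_{k=2}^R(1-\beta)^kF_k$. This depends only on the message and on the outgoing arcs of $s$, so the algorithm is joint DP. The omitted terms of~\eqref{eq:ppr} contribute at most $(1-\beta)^R\le1/D^2$ to each entry. The error is therefore at most $\zeta\Pi_{st}+2R\gamma+1/D^2$, as claimed.
\end{proof}

\end{document}
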